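# A first-order proof of uniform consistency for delta sequence density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prakasa Rao (2010) proved that a density estimator built from a nonnegative delta sequence and an i.i.d. sample in a separable Banach space is strongly consistent, uniformly on a compact set, under continuity, growth, Hölder, tail and polynomial covering conditions. We give a short self-contained proof under the same conditions. It rests on the expansion $e^u=1+u+o(|u|)$ and needs neither a variance bound nor Bernstein's inequality. The lower bound $m\ge n^p$ on the smoothing index is not required.

*Key words and phrases.* Density estimation, functional data, delta sequences, uniform strong consistency, Laplace transform.

## 1 Introduction

Many density estimators are averages of a function that concentrates near the point of estimation as the sample grows. Walter and Blum (1979) and Susarla and Walter (1981) studied such averages on Euclidean spaces under the name of delta sequence estimators. When the observations are curves, the sample space is infinite dimensional and the density is taken relative to a chosen reference measure, for example Wiener measure for suitable diffusion paths. Kernel estimators of such densities appear in Dabo-Niang (2004) and Dabo-Niang, Ferraty and Vieu (2006).

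Prakasa Rao (2010) treated general nonnegative delta sequences in this setting. His main theorem states that, under conditions (G1)–(G6) below and with a smoothing index $m$ between $n^p$ and $n$, the estimator $f_n$ converges to the density $f$ almost surely, uniformly on a compact set $C$. His proof treats the bias and the centered estimator separately, and controls the latter by Bernstein's inequality on a finite net. Ouassou and Rachdi (2012) and Bouzebda, Nezzal and Zari (2023) carried functional delta sequences over to regression and to conditional $U$-statistics. Uniform rates for functional kernel estimators under entropy conditions are given in Ferraty, Laksaci, Tadj and Vieu (2010). In finite dimensions, empirical process methods are also available [cf. Nolan and Marron (1989), Einmahl and Mason (2005)].

The purpose of this note is to show that Prakasa Rao's theorem follows from a calculation of means. A union bound over polynomially many points calls only for polynomially small probabilities, so it is enough to examine $n^{\lambda f_n(x)}$ for fixed real $\lambda$. The growth condition (G3) makes each observation's contribution to the logarithm of this quantity uniformly small. A first-order expansion then gives

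$$\mathbb E\,n^{\lambda(f_n(x)-f(x))}\le n^{o(1)},$$

and Markov's inequality finishes the proof. The same calculation recovers the rate in his second theorem, for a Lipschitz density and suitably normalized delta sequences with shrinking supports.

The tools are classical. The computation of the mean is the usual approximate identity argument [cf. Parzen (1962)]. The passage to a net is as in Prakasa Rao (2010), and the exponential form of Markov's inequality is that of Chernoff (1952). Expanding a transform to first order is the textbook route to Khinchin's law of large numbers; see Ellis (1984) for exponential convergence obtained from a limiting Laplace transform.

The closest calculations known to us are in the large deviation studies of Louani (1998) and, for functional data, Louani and Ould Maouloud (2011). They evaluate Laplace transforms of kernel estimators at the large deviation speed, where the limit is nonlinear and depends on the shape of the kernel. We work at the slower speed $\log n$, where only the mean survives.

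## 2 Preliminaries

Let $E$ be a separable Banach space and $\mu$ a $\sigma$-finite Borel measure on it. Let $X,X_1,X_2,\ldots$ be independent random elements of $E$ with common density $f$ relative to $\mu$. Fix a nonempty compact set $C\subset E$ and, for each $n$, a cover of $C$ by $d_n$ open balls of radius $r_n$ with centers in $E$. The smoothing index $m=m(n)$ is nonrandom. We keep the labels of Prakasa Rao (2010) for the conditions.

(G1) For each $\varepsilon>0$ there is a $\gamma>0$ such that $|f(y)-f(x)|\le\varepsilon$ whenever $x\in C$, $y\in E$ and $\|y-x\|\le\gamma$.

In particular, $f$ is continuous and bounded on $C$.

**Definition.** Nonnegative measurable functions $\delta_m$ on $E\times E$ form a *delta sequence* if they satisfy (G2)–(G5).

(G2) For each $0<\gamma\le\infty$, as $m\to\infty$,

$$\int_{\|y-x\|\le\gamma}\delta_m(x,y)\,\mu(dy)\to1\qquad\text{uniformly in }x\in C.$$

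(G3) We have $\delta_m\le c_0s_m$ on $C\times E$, where $c_0>0$ is a constant, $0<s_m\to\infty$ and $s_m(\log m)/m\to0$.

(G4) For some constants $c,\beta_1,\beta_2>0$ and all $x_1,x_2,y\in E$,

$$|\delta_m(x_1,y)-\delta_m(x_2,y)|\le c\,s_m^{\beta_2}\|x_1-x_2\|^{\beta_1}.$$

(G5) For each $\gamma>0$, as $m\to\infty$,

$$\sup\{\delta_m(x,y)\|y-x\|:\ x\in C,\ y\in E,\ \|y-x\|>\gamma\}\to0.$$

Write $\rho_n=(s_m(\log m)/m)^{1/2}$. The last condition concerns the cover.

(G6) For some $\alpha>0$ and all large $n$, we have $d_n\le n^\alpha$ and $r_n^{\beta_1}s_m^{\beta_2}\le\rho_n$.

The estimator and its error are

$$f_n(x)=\frac1n\sum_{i=1}^n\delta_m(x,X_i),\qquad \Delta_n=\sup_{x\in C}|f_n(x)-f(x)|.$$

Since $f_n-f$ is continuous on $C$, the supremum may be taken over a countable set and is measurable. The following statement contains Theorem 1 of Prakasa Rao (2010).

**Theorem 1.** *Let $m\to\infty$, with $m\le n$ for large $n$, and assume (G1)–(G6). Then $\sum_nP(\Delta_n>\varepsilon)<\infty$ for every $\varepsilon>0$. In particular,*

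$$\lim_{n\to\infty}\ \sup_{x\in C}|f_n(x)-f(x)|=0\qquad\text{a.s.}$$

**Proof.** All $o$ and $O$ terms below are nonrandom and uniform in $x\in C$.

Given $\varepsilon>0$, choose a finite $\gamma$ as in (G1), and let $q=1+o(1)$ be the integral in (G2). On the ball $\|y-x\|\le\gamma$, the value $f(y)$ is within $\varepsilon$ of $f(x)$. Off this ball, $\delta_m(x,y)\le\gamma^{-1}\delta_m(x,y)\|y-x\|$ tends to zero uniformly by (G5), while $f$ has integral at most one. Thus

$$|\mathbb E\,\delta_m(x,X)-f(x)q|\le\varepsilon q+o(1).$$

As $f$ is bounded on $C$ and $\varepsilon$ is arbitrary,

$$\mathbb E\,\delta_m(x,X)=f(x)+o(1).\tag{2.1}$$

Fix a real number $\lambda$ and put $U=\lambda\,\delta_m(x,X)(\log n)/n$. For $3\le m\le n$ we have $(\log n)/n\le(\log m)/m$, so (G3) gives

$$|U|\le c_0|\lambda|\rho_n^2.\tag{2.2}$$

This bound tends to zero, and therefore $e^U-1\le U+o(1)|U|$. Because $\delta_m\ge0$, relation (2.1) gives both $n\,\mathbb EU=(\lambda f(x)+o(1))\log n$ and $n\,\mathbb E|U|=O(\log n)$. By independence and the inequality $a\le e^{a-1}$,

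$$\mathbb E\,n^{\lambda f_n(x)}=(\mathbb E\,e^U)^n\le\exp\{n\,\mathbb E(e^U-1)\}\le n^{\lambda f(x)+o(1)}.\tag{2.3}$$

Now pick one point of $C$ from each covering ball that meets $C$. This gives a set $T_n\subset C$ of at most $n^\alpha$ points. Each $x\in C$ is within $2r_n$ of some $t\in T_n$, and by (G4) and (G6),

$$|f_n(x)-f_n(t)|\le2^{\beta_1}c\rho_n.\tag{2.4}$$

Also $r_n\to0$ by (G3) and (G6), so $|f(x)-f(t)|=o(1)$ by (G1). Hence, for any $\varepsilon>0$ and all large $n$, the event $\Delta_n>2\varepsilon$ forces $|f_n(t)-f(t)|>\varepsilon$ for some $t\in T_n$. In that case $\lambda(f_n(t)-f(t))>\alpha+2$ for one of the two values $\lambda=\pm(\alpha+2)/\varepsilon$. Markov's inequality and (2.3) yield

$$P(\Delta_n>2\varepsilon)\le\sum_{t\in T_n}\ \sum_{\lambda=\pm(\alpha+2)/\varepsilon}n^{-\alpha-2}\,\mathbb E\,n^{\lambda(f_n(t)-f(t))}\le2n^{-2+o(1)}.\tag{2.5}$$

The right side is summable, and the Borel–Cantelli lemma completes the proof. ∎

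Letting $\lambda$ grow with $n$ gives the rate in Theorem 2 of Prakasa Rao (2010). We state the range of $m$ explicitly; in that paper it is inherited from Theorem 1.

**Theorem 2.** *Let $m\to\infty$, with $m\le n$ for large $n$, and let $\delta_m$ be nonnegative and measurable. Assume (G3), (G4) and (G6), and that $|f(y)-f(x)|\le K\|y-x\|$ for some constant $K$ and all $x\in C$, $y\in E$. Assume also that*

$$D_m=\sup\{\|y-x\|:\ x\in C,\ y\in E,\ \delta_m(x,y)>0\}\to0$$

*and*

$$\sup_{x\in C}\left|\int_E\delta_m(x,y)\,\mu(dy)-1\right|=O(D_m).$$

*Then, almost surely,*

$$\sup_{x\in C}|f_n(x)-f(x)|=O(D_m)+O\left(\sqrt{\frac{s_m\log m}{m}}\right).$$

**Proof.** Put $\eta_n=D_m+\rho_n$, so that $\eta_n\to0$. The Lipschitz condition makes $f$ bounded on $C$ and gives $|f(y)-f(x)|\le KD_m$ whenever $x\in C$ and $\delta_m(x,y)>0$. Integrating, we obtain, uniformly on $C$,

$$\mathbb Ef_n(x)=\mathbb E\,\delta_m(x,X)=f(x)+O(\eta_n).\tag{2.6}$$

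Define $U$ as before, now with $\lambda=\pm1/\eta_n$. Inequality (2.2) holds for every $\lambda$ and gives $|U|\le c_0\eta_n$. Since $e^u-1\le u+u^2$ for $|u|\le1$, we have $e^U-1\le U+c_0\eta_n|U|$ for large $n$. By (2.6),

$$n\,\mathbb EU=(\lambda f(x)+O(1))\log n,\qquad n\eta_n\mathbb E|U|=O(\log n).$$

The calculation in (2.3) therefore gives a constant $A>0$ such that, for large $n$,

$$\mathbb E\,n^{\pm(f_n(x)-f(x))/\eta_n}\le n^A,\qquad x\in C.$$

Let $T_n$, $x$ and $t$ be as in (2.4), which used only (G4) and (G6). Taking expectations there and using (2.6) shows that $|f(x)-f(t)|=O(\eta_n)$. Hence, for some constant $B$ and all large $n$,

$$\Delta_n\le\max_{t\in T_n}|f_n(t)-f(t)|+B\eta_n.$$

Markov's inequality, applied as in (2.5), now gives

$$P\big(\Delta_n>(A+B+\alpha+2)\eta_n\big)\le2n^\alpha\,n^{-(A+\alpha+2)}\,n^A=2n^{-2}.$$

The Borel–Cantelli lemma yields $\Delta_n=O(\eta_n)$ almost surely. ∎

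**Remarks 1.** The proof of Theorem 1 shares the computation of the mean, the net and the Borel–Cantelli lemma with the original. The main saving is in the probabilistic step. The original centers the summands, applies Bernstein's inequality with a variance of order $s_m$, establishes the rate $\rho_n$ for $f_n-\mathbb Ef_n$, and then adds the bias. Here (2.3) replaces all of this and compares $f_n$ directly with $f$.

Nor is (2.3) a proof of Bernstein's inequality written inline. That inequality depends on the quadratic term of the exponential, whereas (2.3) uses only its derivative at zero. This suffices because the uncentered variable $U$ has constant sign, so that $\mathbb E|U|=|\mathbb EU|$ and the mean controls its own error term. The quadratic term is needed only for the rate in Theorem 2.

**Remarks 2.** Several assumptions of Prakasa Rao (2010) were not used in Theorem 1: the bound $m\ge n^p$, the case $\gamma=\infty$ of (G2), the constancy of $d_nr_n^{\alpha_n}$, and the requirement that all open balls have positive finite $\mu$-measure. The first disappears through the monotonicity of $(\log n)/n$, an observation that would also remove it from the original argument.

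We chose $T_n$ inside $C$ because (G3) and (2.1) are available only there, while the centers of the given balls may lie outside $C$. Finally, the norm entered only as a distance, so both proofs apply unchanged in a separable metric space.
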